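# Low-Rank In-Context Regression: Softmax Attention Has a Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head can learn to discard the features that its in-context regression tasks do not use, provided the relevant and spurious features are normalized separately. We ask what happens when the covariate is normalized as a whole. We take $n$ covariates uniform on the $m$-dimensional sphere and Lipschitz tasks that depend on a fixed $k$-dimensional projection. We show that the best loss of one attention layer, with arbitrarily many heads and polynomially bounded value weights, is $n^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac{2}{k+2},\ \frac{2(3m-1)}{m(2m+k+1)}\Big\}.$$

The layer therefore reaches the $k$-dimensional minimax exponent exactly when $m-k\le2$, and its exponent is always below $3/m$. The obstruction is the softmax denominator: below the typical spacing of the keys, only rare close pairs of keys carry signal. Adding one constant to that denominator, an attention sink, restores the rate $n^{-2/(k+2)}$.

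## 1 Introduction

In *in-context learning* (ICL), a pretrained transformer solves a new task from examples in its prompt. Collins et al. (2024) give a simple account of this for regression. On normalized covariates, a softmax head averages the labels in a window around the query, and pretraining chooses the window.

They also study the *directions* of the window. Suppose all tasks depend on $x$ only through $B^\top x\in\mathbb R^k$. Their Theorem 4.4 shows that the optimal key-query matrix is a multiple of $BB^\top$, for linear tasks and under restrictions on the matrix and on the noise or context length. This suggests that attention solves a $k$-dimensional problem, whatever the ambient dimension.

Their two analyses use different covariates, however. The scale of the window is studied on a sphere. Its directions are studied on a product of two spheres, where $B^\top x$ has constant norm. On a single sphere the norm of $B^\top x$ varies, so $x_i^\top BB^\top x$ no longer measures closeness. Indeed, the window of every head is a round cap. One might expect many heads to repair this by tiling the set $\{x':B^\top x'\approx B^\top x\}$ with caps. This leads to our question.

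> *Can a softmax attention layer, with **any number of heads**, exploit low-rank structure on the sphere?*

A head must spend all of its attention, so it cannot average over a cap that contains no key. Signed combinations of heads turn out to see somewhat beyond the spacing of the keys, and we determine how far.

> **Main Claim:** One softmax layer has a resolution limit set by the *ambient* dimension. No number of heads removes it, but an attention sink does.

**Outline.** We establish the claim in two parts.

**(1) The exact rate with unlimited heads – Section 3.** We prove that the optimal loss is $n^{-\gamma+o(1)}$ (Theorem 3.1). The lower bound rests on an inequality for all linear combinations of heads: high-frequency response costs variance, at an explicit rate (Theorem 3.2). The matching layer takes finite differences of heads in the temperature.

**(2) What heads and sinks buy – Section 4.** For $H\le n^{2/m}$, using $H$ heads is worth an $H$ times longer context, until the minimax rate is reached (Theorem 4.1). In particular, low rank does not improve the exponent of one head. With a sink, the layer is minimax optimal (Theorem 4.2).

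**Tightness of results.** All exponents are exact. The lower bounds hold for one pretraining distribution that does not depend on $n$. The upper bounds hold for all tasks at once.

**Notations.** Let $m=d-1$ and let $\mathbb S\subset\mathbb R^d$ be the unit sphere. Integrals, inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of functions on $\mathbb S$ use the uniform probability measure. The spherical harmonics of degree $\ell$ form a space $\mathcal H_\ell$ of dimension $d_\ell\asymp(1+\ell)^{m-1}$, with projection $\Pi_\ell$. We write $\delta=n^{-1/m}$ for the typical spacing of the keys. The letter $\iota$ denotes an arbitrarily small positive constant. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on fixed parameters such as $d,\sigma,\iota$. A quantity is *negligible*, written $n^{-\infty}$, if it is $O(n^{-C})$ for every $C$.

### 1.1 Additional Related Work

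Transformers with feed-forward layers attain minimax or nearly minimax rates for in-context nonparametric regression (Kim et al., 2024; Ching et al., 2026; Anato et al., 2026). Classical kernel smoothers can remove irrelevant variables (Hall et al., 2007). Our results show what is lost when one attention layer must do the smoothing itself.

Lower bounds for one layer usually restrict its size or the rank of its heads (Sanford et al., 2023; Amsel et al., 2024). The latter paper also uses spherical harmonics. Our main bound restricts neither the number of heads nor their rank. He et al. (2025) show the benefit of signed heads on linear tasks. Bruno et al. (2026) identify $n^{2/m}$ as the critical inverse temperature of one head on the sphere and derive its Poisson limit. We study the whole linear span of heads, which reaches beyond that scale.

Attention sinks were documented by Xiao et al. (2024). Ran-Milo (2026) proves that they are necessary for tasks in which a head must sometimes output nothing. Here a sink improves the statistical rate of ordinary regression. To our knowledge, that separation and the exponent $\gamma$ are new.

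## 2 Preliminaries

**Low-rank regression tasks.** Fix $d\ge5$, $1\le k\le m$, and $B\in\mathbb R^{d\times k}$ with orthonormal columns. Let

$$\mathcal F_B=\{x\mapsto g(B^\top x)\ :\ g:\mathbb R^k\to[-1,1]\text{ is 1-Lipschitz}\}.$$

The keys $x_1,\dots,x_n$ and the query $x$ are independent and uniform on $\mathbb S$. The labels are $y_i=f(x_i)+\varepsilon_i$, with independent noise of mean zero and fixed variance $\sigma^2>0$. For Gaussian noise the minimax rate is $n^{-2/(k+2)}$ (Stone, 1982).

**The softmax attention layer.** We sum $H$ heads of the form studied by Collins et al. (2024):

$$\hat f(x)=\sum_{i=1}^nW_iy_i,\qquad W_i=\sum_{h=1}^Ha_h\,p_i(M_hx),\qquad p_i(\theta)=\frac{e^{\theta\cdot x_i}}{\sum_{j=1}^ne^{\theta\cdot x_j}}.\tag{ATTN}$$

The matrices $M_h\in\mathbb R^{d\times d}$ are unrestricted, and the value weights $a_h$ may have either sign. All parameters may depend on $B$ and $n$. The layer is *$A$-bounded* if $\sum_h|a_h|\le n^A$, where $A$ is a constant.

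**Pretraining loss.** For a distribution $\mathcal D$ on $\mathcal F_B$, the loss is $\mathcal L_{\mathcal D}=\mathbb E(\hat f(x)-f(x))^2$ with $f\sim\mathcal D$. We write $\mathcal L_f$ for the loss on a single task.

**The mean window.** For a fixed query, define

$$K(y)=n\,\mathbb E[W_1\mid x_1=y],\qquad V=\mathbb E\sum_iW_i^2 .$$

The mean prediction is $\langle K,f\rangle$, and label noise contributes variance $\sigma^2V$. Jensen's inequality gives $\|K\|^2\le nV$. Equality holds for the unnormalized weights $W_i=K(x_i)/n$.

## 3 No Number of Heads Removes the Ambient Dimension

**Theorem 3.1.** *Let $\gamma=\min\big\{\frac2{k+2},\frac{2(3m-1)}{m(2m+k+1)}\big\}$.*

*(a) There is a distribution $\mathcal D$ on $\mathcal F_B$ such that, for each fixed $A$, every $A$-bounded layer with any number of heads has $\mathcal L_{\mathcal D}\ge n^{-\gamma-o(1)}$.*

*(b) There are $2m$-bounded layers with $n^{4m+2}$ heads and $\sup_{f\in\mathcal F_B}\mathcal L_f\le n^{-\gamma+o(1)}$.*

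We have $\gamma=2/(k+2)$ exactly when $m\le k+2$. Otherwise $2/m<\gamma<3/m$. So the optimal layer beats the squared spacing $\delta^2$ by a power of $n$, yet still suffers from the ambient dimension, even when $k=1$.

The reason is that Jensen's inequality is far from tight for softmax weights.

**Theorem 3.2 (Resolution inequality).** *For every $A$-bounded layer, every query and every $1\le L\le n$,*

$$\|\Pi_{\ge L}K\|^2\lesssim n^{\iota}\min\{1,(L\delta)^{-(2m-1)}\}\;nV+n^{-\infty}.$$

**Interpretation of the exponent.** At a frequency $L>1/\delta$, the context acts as though it had only $n(L\delta)^{-(2m-1)}$ examples. Informally, an isolated key has a weight that varies slowly with its position, on average over the other keys. It responds to a wave of frequency $L$ only if another key lies within $1/L$, which has probability about $(L\delta)^{-m}$. Such a pair is sensitive only along the line joining its two keys. That line must match the direction of the wave to within an angle $1/(L\delta)$, which has probability about $(L\delta)^{-(m-1)}$.

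Balancing squared bias $L^{-2}$ against the variance of $L^k$ coefficients gives

$$L^{-2}=\frac{L^k}{n}\max\{1,(L\delta)^{2m-1}\},\qquad\text{whose solution is }L=n^{\gamma/2}.\tag{1}$$

**The optimal layer.** To attain (1), we must cancel the noise from keys that carry no signal. By the Gumbel-max identity, temperature acts as a random perturbation of the scores. Near a typical point few keys compete, and this perturbation is equivalent to a small shift of the query. A high-order difference in the temperature therefore almost vanishes after smoothing over the query. Only degenerate configurations, such as close pairs, survive. Rotated copies of these differences then project onto the functions of $B^\top x$.

**Remark 3.3.** The lower bound is proved one query at a time. It therefore also holds if $a_h$ and $M_hx$ are replaced by arbitrary functions of the query, with the same bound on $\sum_h|a_h|$. This covers query biases, query-dependent temperatures and gates.

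## 4 Heads Substitute for Context, and a Sink Removes the Limit

We next restrict the number of heads.

**Theorem 4.1.** *Fix $A\ge0$ and let $1\le H\le n^{2/m}$. Over $A$-bounded layers with $H$ heads, the infimum of $\mathcal L_{\mathcal D}$ and the infimum of $\sup_{f\in\mathcal F_B}\mathcal L_f$ are both*

$$n^{o(1)}\Big((nH)^{-2/(m+2)}+n^{-2/(k+2)}\Big).$$

For $H=1$ this is $n^{-2/(m+2)+o(1)}$, the rate for arbitrary Lipschitz functions on $\mathbb S$.

**Role of the denominator.** A head *with a sink* has weights $e^{\theta\cdot x_i}/(e^{s}+\sum_je^{\theta\cdot x_j})$ for a learned constant $s$. Equivalently, it attends to one extra token with score $s$ and value zero.

**Theorem 4.2.** *For some $A=A(d)$, there are $A$-bounded layers with polynomially many heads, each with a sink, such that $\sup_{f\in\mathcal F_B}\mathcal L_f\lesssim n^{-2/(k+2)}$.*

For example, take $d=10$ and $k=2$, the dimensions in the low-rank experiments of Collins et al. (2024).

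| Layer | Exponent of the optimal loss |
|---|---|
| One head | $2/11\approx0.18$ |
| Any number of heads | $52/189\approx0.28$ |
| Polynomially many heads with a sink | $1/2$ |

## 5 Conclusion

We have found the exact exponent with which one softmax layer learns low-rank Lipschitz tasks on the sphere. Whether attention reduces dimension depends on two normalizations: that of the covariates and that of the attention weights.

**Limitations and Future Work.** **1.** The rates hold up to factors $n^{o(1)}$, for uniform covariates in fixed dimension. They describe optimal parameters, not training dynamics or short contexts. **2.** The lower bounds assume polynomially bounded value weights. As in (ATTN), the keys contain neither labels nor positions, and the query does not attend to itself. **3.** For $m>k+2$, we do not determine the least number of heads that attains $\gamma$.

## A Preliminaries

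Throughout, $n$ is large. We use the following standard facts.

**Harmonics.** The spaces $\mathcal H_\ell$ are inequivalent, absolutely irreducible representations of $O(d)$. By Schur's lemma, an operator commuting with $O(d)$ is a scalar on each of them. A *rotation field* is a vector field $x\mapsto Ex$ with $E$ antisymmetric of norm at most one. We write $X^N$ for any product of $N$ such fields. The Laplacian is a sum of squares of rotation fields and equals $-\ell(\ell+m-1)$ on $\mathcal H_\ell$.

**Gegenbauer polynomials.** Let $P_\ell$ be the zonal polynomial of $\mathcal H_\ell$ with $P_\ell(1)=1$. Then $|P_\ell|\le1$, and Bernstein's inequality gives

$$P_\ell(\cos t)\ge1-\ell^2t^2/2.\tag{2}$$

The Mehler–Heine formula states that $P_\ell(\cos t)\to\mathcal J(s)$ as $t\to0$ and $\ell t\to s$. Here $\mathcal J(s)=\mathbb Ee^{is\omega_1}$, with $\omega$ uniform on the unit sphere of $\mathbb R^m$.

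**Regular contexts.** Put $\rho=\delta\log n$. Call the context *regular* if every cap of radius $r\in[\rho,2]$ contains between $cnr^m$ and $Cnr^m$ keys. For suitable constants, Chernoff bounds over a net show that regularity fails with negligible probability.

For $z\in\mathbb S$ and a temperature $T>0$, write $p_i^T(z)=p_i(z/T)$. This is proportional to $e^{-|x_i-z|^2/2T}$. Whenever some key lies within $\rho$ of $z$,

$$p_i^T(z)\le\exp\big((\rho^2-|x_i-z|^2)/2T\big).\tag{3}$$

**Gumbel-max identity.** For independent standard Gumbel variables $G_j$, the weight $p_i^T(z)$ is the probability that $i$ maximizes $z\cdot x_j+TG_j$.

## B The Resolution Inequality

In this appendix the query is fixed, and $x,y$ denote generic points of $\mathbb S$. Fix a smooth nonincreasing function $b$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $b_r(x,y)=b(|x-y|^2/r^2)$.

### B.1 Isolated keys have smooth weights

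**Lemma B.1.** *Let $x'_1,\dots,x'_{n'}$ be independent and uniform, with $n'\in\{n-2,n-1\}$. For $\theta\in\mathbb R^d$, $w\ge1$ and $0<r\le1$, define*

$$\Xi_{\theta,w,r}(x)=\mathbb E\,\frac{\prod_j(1-b_r(x,x'_j))}{w+\sum_je^{\theta\cdot(x'_j-x)}}.$$

*Then $|X^N\Xi_{\theta,w,r}|\lesssim(r^{-1}\log n)^N$ for each $N$, uniformly in $\theta$ and $w$.*

*Proof.* Write $\theta=\kappa z$ with $|z|=1$. Put $\varphi(x,y)=z\cdot(y-x)$ and $\Theta(t)=1-\exp(-se^t)$. Using $1/t=\int_0^\infty e^{-st}ds$ and independence,

$$\Xi(x)=\int_0^\infty e^{-ws}(1-\Psi_s(x))^{n'}ds,\qquad \Psi_s(x)=\int\big[b_r+(1-b_r)\,\Theta(\kappa\varphi)\big]dy.$$

The integral of $b_r$ does not depend on $x$. We must differentiate the other term without producing a factor $\kappa$.

*Step 1: trading a derivative in $x$ for one in $y$.* For $x\ne y$, let $\varrho=|x-y|$ and $e=(y-x)/\varrho$. Let $z_y=\nabla_y\varphi$ be the component of $z$ orthogonal to $y$, and set

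$$\Gamma^2=|z_y|^2+\varphi^2/\varrho^2=|z_y|^2+(z\cdot e)^2 .$$

Reflection in $e^\perp$ swaps $x$ and $y$, so $|z_x|\le|z_y|+2|z\cdot e|\le3\Gamma$. Since $y\cdot e=\varrho/2$, we also have

$$\varrho/2\le|z\cdot y|\,\varrho/2+|z_y|\le|z\cdot e|+2|z_y|\le3\Gamma.$$

Hence the derivatives of order $j\ge0$ in $(x,y)$ satisfy $|\partial^j\varphi|\lesssim\Gamma\varrho^{1-j}$. It follows that $|\partial^j\Gamma^{-2}|\lesssim\Gamma^{-2}\varrho^{-j}$.

For a rotation field $X$ acting on $x$, set $v=(X\varphi)z_y/\Gamma^2$ and $\alpha=(X\varphi)\varphi/(\varrho\Gamma)^2$. Then

$$X\varphi=v\cdot\nabla_y\varphi+\alpha\varphi,\qquad|\partial^jv|\lesssim\varrho^{-j},\qquad|\partial^j\alpha|\lesssim\varrho^{-1-j}.$$

If $u(x,y)$ is smooth and supported in $\{\varrho\ge r\}$, integration by parts gives

$$X\!\int u\,\Theta(\kappa\varphi)\,dy=\int\Big[\big(Xu-\operatorname{div}_y(uv)\big)\Theta(\kappa\varphi)+u\alpha\,(t\partial_t\Theta)(\kappa\varphi)\Big]dy .$$

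This holds for any smooth $\Theta$. Iterating from $u=1-b_r$, we get for $N\ge1$

$$|X^N\Psi_s|\lesssim r^{-N}\sum_{j\le N}\int\big|((t\partial_t)^j\Theta)(\kappa\varphi)\big|\,dy.$$

*Step 2: absorbing the factors of $n$.* Let $\Lambda=\log n+|\log s|$. For $j\ge1$ we have $|\Theta^{(j)}(t)|\lesssim e^{-|t+\log s|}\lesssim\Theta(t)$. Splitting according to whether $|t+\log s|\le2\log n$ gives $|(t\partial_t)^j\Theta|\lesssim\Lambda^j(\Theta+1/n)$.

Since $\int\Theta(\kappa\varphi)dy\le\Psi_s$, we obtain $|X^N\Psi_s|\lesssim(\Lambda/r)^N(\Psi_s+1/n)$. By the chain rule,

$$|X^N(1-\Psi_s)^{n'}|\lesssim(\Lambda/r)^N\sum_{j\le N}(n\Psi_s+1)^j(1-\Psi_s)^{n'-j}\lesssim(\Lambda/r)^N.$$

Integrate against $e^{-ws}\le e^{-s}$. ∎

### B.2 Averaging over the direction of a pair

For $e\in\mathbb S$, each level set of $x\mapsto x\cdot e$ is an $(m-1)$-sphere. Let $\mathsf P_e^J$ project onto the harmonics of degree at most $J$ on each level set. The next lemma is in the spirit of velocity averaging (Golse et al., 1988).

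**Lemma B.2.** *Let $J,L\ge1$ and $R\le1/2$. If $h\in L^2(\mathbb S\times\mathbb S)$ vanishes for $|x\cdot e|>R$, then*

$$\Big\|\Pi_{\ge L}\int\mathsf P_e^Jh(\cdot,e)\,de\Big\|^2\lesssim R\,(J/L)^{m-1}\|h\|^2 .$$

*Proof.* Let $\mathbf 1_e$ be multiplication by the indicator of $\{|x\cdot e|\le R\}$. The operator $Q=\int\mathsf P_e^J\mathbf 1_e\mathsf P_e^J\,de$ commutes with $O(d)$, so it is a scalar $q_\ell$ on $\mathcal H_\ell$. Cauchy–Schwarz gives

$$\Big|\Big\langle\int\mathsf P_e^Jh\,de,\ Y\Big\rangle\Big|^2\le\|h\|^2\langle QY,Y\rangle .$$

It therefore suffices to show that $q_\ell\lesssim R(J/\ell)^{m-1}$. The projections $\mathsf P_e^J$ and $\mathbf 1_e$ commute, so $Q\preceq\int\mathbf 1_e\,de$ and $q_\ell\lesssim R$. We may thus assume that $\ell/J$ exceeds a large constant.

Write $x=e\sin t+\xi\cos t$. By separation of variables, $\mathcal H_\ell$ has an orthogonal basis $(\cos t)^{-(m-1)/2}U_j(t)Y(\xi)$, where $Y$ runs over a basis of harmonics of degrees $j\le\ell$ on the equator. We normalize $\int_{-\pi/2}^{\pi/2}U_j^2=1$. These functions solve

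$$U_j''+\mathsf qU_j=0,\qquad\mathsf q(t)=\Big(\ell+\frac{m-1}2\Big)^2-\frac{(j+\frac{m-1}2)(j+\frac{m-3}2)}{\cos^2t}.$$

For $j\le J$ and $|t|\le1$, we have $\mathsf q\asymp\ell^2$ and $|\mathsf q'|\lesssim\ell^2$. The energy $\mathcal E=U_j^2+U_j'^2/\mathsf q$ then satisfies $|\mathcal E'|\lesssim\mathcal E$. Testing the equation against $U_j$ times a fixed cutoff gives $\int_{|t|\le3/4}\mathcal E\lesssim1$. Hence $U_j^2\lesssim1$ for $|t|\le3/4$.

So each of the $O(J^{m-1})$ normalized basis functions with $j\le J$ has mass $O(R)$ in the band. Taking the trace of $Q$ on $\mathcal H_\ell$ gives $d_\ell q_\ell\lesssim RJ^{m-1}$. ∎

### B.3 Proof of Theorem 3.2

Put $R=n^\iota/L$. We prove that $\|\Pi_{\ge L}K\|^2\lesssim(R/\delta)^{2m-1}nV+n^{-\infty}$. Together with Jensen's inequality, this gives the theorem after renaming $\iota$. Jensen's inequality also settles the case $R>\delta$, so assume $R\le\delta$.

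With $\beta_j=b_R(x_1,x_j)$ for $j\ge2$, write

$$1=\prod_j(1-\beta_j)+\sum_j\beta_j\prod_{l\ne j}(1-\beta_l)+\mathcal R.\tag{4}$$

The three terms are nonnegative, and $\mathcal R$ vanishes unless two other keys lie within $2R$ of $x_1$. Inserting (4) into the definition of $K$ gives $K=K_0+K_1+K_2$.

**Isolated keys.** With $\theta_h$ denoting $M_h$ applied to the query, $K_0=n\sum_ha_h\Xi_{\theta_h,1,R}$. By Lemma B.1,

$$\|\Pi_{\ge L}K_0\|\le L^{-2N}\|\Delta^NK_0\|\lesssim n^{1+A}(n^{-\iota}\log n)^{2N}$$

for every $N$. This is negligible.

**Triples.** Conditional Cauchy–Schwarz gives $\|K_2\|^2\lesssim(nR^m)^2\,nV=(R/\delta)^{2m}nV$.

**Pairs.** Let $\chi_r=\prod_{l\ge3}(1-b_r(x_1,x_l))$ and $\Phi_r(x,y)=\mathbb E[W_1\chi_r\mid x_1=x,x_2=y]$. Then

$$K_1(x)=n(n-1)\int b_R(x,y)\Phi_R(x,y)\,dy.$$

Let $r$ run through $R,2R,4R,\dots$, stopping at the first value that is at least $\delta$. Put $\tilde\Phi_r=\Phi_r-\Phi_{2r}$, except that $\tilde\Phi_r=\Phi_r$ at the last value. Thus $\Phi_R=\sum_r\tilde\Phi_r$.

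We have $0\le\chi_r-\chi_{2r}\le\chi_R$, and this difference vanishes unless some $x_l$ with $l\ge3$ lies within $4r$ of $x_1$. By Cauchy–Schwarz,

$$\tilde\Phi_r(x_1,x_2)^2\lesssim nr^m\,\mathbb E[W_1^2\chi_R\mid x_1,x_2].\tag{5}$$

The bound also holds at the last value, where $nr^m\ge1$.

Now substitute $y=x-2(x\cdot e)e$ with $e\in\mathbb S$. Polar coordinates about $x$ show that $dy$ becomes $2^{m-1}|x\cdot e|^{m-1}de$. So $K_1=\sum_r\int h_r(\cdot,e)\,de$, where

$$h_r(x,e)=n(n-1)\,2^{m-1}|x\cdot e|^{m-1}\,b_R(x,y)\,\tilde\Phi_r(x,y).$$

This vanishes for $|x\cdot e|>R$. Exchangeability and (4) give $(n-1)\mathbb E[W_1^2\beta_2\chi_R]\le\mathbb EW_1^2$. With (5), we get

$$\|h_r\|^2\lesssim n^4R^{m-1}\cdot nr^m\,\mathbb E[W_1^2\beta_2\chi_R]\lesssim n^2R^{m-1}r^m\cdot nV.$$

Next, $\Phi_r(x,y)=\sum_ha_h\Xi_{\theta_h,w_h,r}(x)$ with $w_h=1+e^{\theta_h\cdot(y-x)}$. A rotation of $x$ that fixes $e$ leaves $y-x$, and hence every $w_h$, unchanged. Lemma B.1 therefore bounds the $N$-th derivatives of $h_r$ along such rotations by $O(n^{2+A}(r^{-1}\log n)^N)$.

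Take $J=n^\iota/r$. Applying powers of the Laplacian in the level-set variable $\xi$ shows that $h_r-\mathsf P_e^Jh_r$ is negligible. Since $J/L=R/r$, Lemma B.2 gives

$$\Big\|\Pi_{\ge L}\int h_r\,de\Big\|^2\lesssim n^2R^{2m-1}r\cdot nV+n^{-\infty}.$$

Sum the norms over the geometric sequence $r\le2\delta$, and use $n^2\delta=\delta^{-(2m-1)}$. ∎

## C Lower Bounds on the Loss

**The pretraining distribution.** Write $u=B^\top x$, with first coordinate $u_1$. Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. For powers of two $4\le L\le\Omega$, let

$$\phi_j(x)=\psi(Lu-2j)\cos(\Omega u_1),\qquad j\in\mathbb Z^k,\ |j|\le L/8.$$

These functions have disjoint supports inside $\{|u|\le1/2\}$, and $\|\phi_j\|^2\lesssim L^{-k}$. Let $\mathcal D_{L,\Omega}$ be the law of $c\,\Omega^{-1}\sum_j\pm\phi_j$ with independent uniform signs. For a small constant $c$, it is supported on $\mathcal F_B$. Let $\mathcal D$ be the mixture of all $\mathcal D_{L,\Omega}$ with weights proportional to $(\log\Omega)^{-3}$.

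Below, $L$ lies between a fixed positive power of $n$ and $n$, and $\Omega\asymp n^\iota L$. On the support of $\phi_j$, the spherical gradient of $u_1$ is bounded away from zero. Integrating by parts $N$ times along it gives, in terms of Sobolev norms,

$$|\langle h,\phi_j\rangle|\lesssim\Omega^{-N}\sum_{i\le N}L^{N-i}\|h\|_{H^i}.\tag{6}$$

**Lemma C.1.** *If $\langle K,\phi_j\rangle^2\le\beta V+n^{-\infty}$ for every query and every $j$, then $\mathcal L_{\mathcal D}\gtrsim n^{-3\iota}\min\{L^{-2},\beta^{-1}\}$.*

*Proof.* Under $\mathcal D_{L,\Omega}$, the loss at query $x$ is at least

$$c^2\Omega^{-2}\sum_j\big(\langle K,\phi_j\rangle-\phi_j(x)\big)^2+\sigma^2V.$$

For a constant fraction of queries, $|\phi_j(x)|\ge1/2$ for some $j$. If $|\langle K,\phi_j\rangle|\le1/4$, the first term is $\gtrsim\Omega^{-2}$. Otherwise $V\gtrsim1/\beta$. Finally, this component has mixture weight $\gtrsim\log^{-3}n$. ∎

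**Proof of Theorem 3.1(a).** We have $\|\Pi_{<L}K\|_{H^i}\lesssim L^in^{1+A}$, so $\langle\Pi_{<L}K,\phi_j\rangle$ is negligible by (6). By Theorem 3.2 and Cauchy–Schwarz, Lemma C.1 applies with

$$\beta\asymp n^{1+\iota}L^{-k}\min\{1,(L\delta)^{-(2m-1)}\}.$$

Take $L\asymp n^{\gamma/2}$. By (1), $\mathcal L_{\mathcal D}\gtrsim n^{-\gamma-4\iota}$. ∎

**Proof of the lower bound in Theorem 4.1.** The term $n^{-2/(k+2)}$ follows from Theorem 3.1(a). For the other term, take $L\asymp(nH)^{1/(m+2)}$ with $L\le1/\delta$. Fix the query, write $M_hx=\kappa_hz_h$ with $|z_h|=1$, and let $K^{(h)}$ be the mean window of head $h$ with value weight one.

If $\kappa_h\ge L^2$, then (3) makes $K^{(h)}$ negligible outside the cap of radius $2L^{-1}\log n$ about $z_h$. By mollifying an indicator, choose $0\le\chi\le1$ equal to $1$ on all these caps, with $|X^N\chi|\lesssim L^N$ and $\|\chi\|^2\lesssim H(L^{-1}\log n)^m$.

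If $\kappa_h<L^2$, direct differentiation in $x_1$ gives $|X^Np_1|\lesssim p_1L^N(1+\sqrt{\kappa_h}\,|x_1-z_h|)^N$. By (3), this yields $|X^NK^{(h)}|\lesssim n(L\log n)^N$.

In both cases $\langle(1-\chi)K^{(h)},\phi_j\rangle$ is negligible, in the second case by (6). Hence $\langle K,\phi_j\rangle^2\lesssim nV\|\chi\|^2+n^{-\infty}$. Apply Lemma C.1. ∎

## D The Signal Term

Let $\hat f_T(z)=\sum_ip_i^T(z)y_i$. By the Funk–Hecke formula,

$$\mathbb E\hat f_T=\sum_\ell\lambda_\ell(T)\Pi_\ell f,\qquad\lambda_\ell(T)=\mathbb E\sum_ip_i^T(z)P_\ell(z\cdot x_i).$$

Our construction divides by these multipliers, so we must bound them below at every degree.

### D.1 Frequencies up to the inverse spacing

**Lemma D.1.** *Fix $\omega_0>0$. For each $\ell\le\omega_0/\delta$ there is $T\asymp\delta^2$ with $|\lambda_\ell(T)|\gtrsim1$.*

*Proof.* Let $T=\tau\delta^2$, and let $n\to\infty$ with $\ell\delta\to\omega\in[0,\omega_0]$. The points $(x_i-z)/\sqrt{2T}$ converge to a Poisson process on $\mathbb R^m$ whose intensity $\nu$ is a constant multiple of $\tau^{m/2}$. This is the critical regime of Bruno et al. (2026).

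Let $Z=\sum_we^{-|w|^2}$, summed over the process. The corresponding sums for finite $n$ have uniformly small expected tails. The Mehler–Heine and Mecke formulas therefore give

$$\lambda_\ell(T)\to\nu\,\mathbb E\,\Upsilon(\log Z),\qquad\Upsilon(s)=\int_{\mathbb R^m}\frac{e^{i\zeta w_1}}{1+e^{s+|w|^2}}\,dw,\qquad\zeta=\omega\sqrt{2\tau}.$$

By compactness, it suffices to find for each $\omega$ one $\tau$ with a nonzero limit. At $\omega=0$ the limit is $1$. For $\omega>0$ we let $\tau\to\infty$, so that $\zeta\to\infty$ and $\mathbb EZ\asymp\zeta^m$.

The expansion $\frac1{1+e^t}=\frac12-2\sum_{j=1,3,\dots}\operatorname{Re}\frac1{t+i\pi j}$ has bounded partial sums, so it can be Fourier transformed term by term as a tempered distribution. For $\operatorname{Re}c>0$, the transform of $(|w|^2+c^2)^{-1}$ is $(2\pi)^{m/2}(c/\zeta)^{m/2-1}\mathsf K_{m/2-1}(c\zeta)$, where $\mathsf K$ is the modified Bessel function. Its standard asymptotics give, for $s,\zeta\ge1$,

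$$\Upsilon(s)=-C\zeta^{-\frac{m-1}2}\sum_{j=1,3,\dots}\operatorname{Re}\Big[c_j^{\frac{m-3}2}e^{-\zeta c_j}\big(1+O(1/\zeta)\big)\Big],\qquad c_j=\sqrt{s+i\pi j},$$

with $C>0$. Put $s_0=\log\mathbb EZ=m\log\zeta+O(1)$ and $c_*=\sqrt{s_0+i\pi}$. Let

$$\mathcal A=\zeta^{-\frac{m-1}2}c_*^{\frac{m-3}2}e^{-\zeta c_*}.$$

Suppose $|s-s_0|\le2/\zeta$. Then $\zeta|c_1-c_*|\to0$. The formula $2(\operatorname{Re}c_j)^2=s+\sqrt{s^2+\pi^2j^2}$ shows that $\operatorname{Re}(c_j-c_1)\gtrsim\sqrt j\,s^{-3/2}$ for $j\ge3$. Hence $\Upsilon(s)=-C\operatorname{Re}\mathcal A+o(|\mathcal A|)$.

By a Chernoff bound, $|\log Z-s_0|>2/\zeta$ has probability at most $2e^{-c\zeta^{m-2}}$. Also $|\Upsilon(\log Z)|\lesssim(1+\min_w|w|)^m$, which has a bounded second moment. Since $m\ge4$ and $|\mathcal A|\ge e^{-O(\zeta\sqrt{\log\zeta})}$, this event contributes $o(|\mathcal A|)$. Therefore

$$\mathbb E\,\Upsilon(\log Z)=-C\operatorname{Re}\mathcal A+o(|\mathcal A|).$$

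The argument of $\mathcal A$ is $-\zeta\operatorname{Im}c_*+o(1)$, which tends continuously to $-\infty$. So $\mathcal A$ is real for arbitrarily large $\zeta$, and there the limit is nonzero. ∎

### D.2 Frequencies beyond the inverse spacing

Fix an integer $N>2m$, and put $c_j=(-1)^j\binom N{j-1}$ for $1\le j\le N+1$. Define the $N$-th differences in temperature

$$u_i^T=\sum_jc_j\,p_i^{jT},\qquad\mu_\ell(T)=\sum_jc_j\,\lambda_\ell(jT).$$

Combining bandwidths is a classical way to reduce bias (Schucany and Sommers, 1977). Here it will reduce variance.

**Lemma D.2.** *There are $0<\tau_1<\tau_2$ and $\omega_0$ such that $|\mu_\ell(T)|\gtrsim(\ell\delta)^{-2m}$ whenever $\omega_0/\delta\le\ell\le n$ and $\ell^2T\in[\tau_1,\tau_2]$.*

*Proof.* Consider any sequence with $n\to\infty$, $\ell\le n$, $\ell\delta\to\infty$ and $\ell^2T\to\tau>0$. Then $nT^{m/2}\to0$.

Let $F$ be the distribution function of $1-z\cdot x_1$. It satisfies $F(q)\sim C_mq^{m/2}$ as $q\downarrow0$, and $|F^{(i)}(q)|\lesssim q^{m/2-i}$ on $(0,1]$. Let $\pi_t(q)$ be the mean of $p_1^t(z)$ given $1-z\cdot x_1=q$. By the Gumbel-max identity,

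$$\pi_t(q)=\mathbb E_{G_1}(1-\Psi_t)^{n-1},\qquad\Psi_t=\mathbb E_GF\big(q+t(G-G_1)\big).$$

Since $\sum_jc_j=0$, dominated convergence gives

$$D_n(v):=-\frac{\sum_jc_j\pi_{jT}(Tv)}{nT^{m/2}}\ \longrightarrow\ D(v):=C_m\sum_jc_j\,\mathbb E\big(v+j(G-G_1)\big)_+^{m/2}.$$

We claim that

$$|D_n(v)|\lesssim(1+v)^{(m-N)/2}\qquad\text{when }q=Tv\le1/2.\tag{7}$$

For bounded $v$, use $1-\pi_t\le n\mathbb E\Psi_t$. For large $v$, define $\tilde\Psi_t$ by inserting the indicator of $\{|G|,|G_1|\le\sqrt v\}$ into $\Psi_t$. This changes $D_n(v)$ by $O(e^{-\sqrt v/2})$.

For $|G_1|\le\sqrt v$ and $t\le(N+1)T$, the argument of $F$ now lies in $[q/2,3q/2]$. So $\tilde\Psi_t\asymp q^{m/2}$ and $|\partial_t^i\tilde\Psi_t|\lesssim q^{m/2}(\sqrt v/q)^i$. Therefore

$$|\partial_t^N(1-\tilde\Psi_t)^{n-1}|\lesssim(\sqrt v/q)^N\sum_{i=1}^N(nq^{m/2})^ie^{-cnq^{m/2}}\lesssim nq^{m/2}(\sqrt v/q)^N.$$

An $N$-th difference with step $T$ is at most $T^N$ times this bound, which proves (7).

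The range $q>1/2$ is negligible by (3). Now $\mu_\ell(T)=n\int\sum_jc_j\pi_{jT}(q)P_\ell(1-q)\,dF(q)$. Since $N>2m$, (7) permits dominated convergence:

$$\frac{\mu_\ell(T)}{n^2T^m}\to-\frac{mC_m}2\int_0^\infty D(v)\,\mathcal J(\sqrt{2\tau v})\,v^{m/2-1}dv.$$

Up to a nonzero constant, the limit is the Fourier transform, at radius $\sqrt\tau$, of the integrable function $D(|w|^2/2)$ on $\mathbb R^m$.

This function is not zero. Indeed, $G-G_1$ is logistic, so

$$D(v)=\frac{mC_m}2\sum_jc_j\,j^{m/2}\int_0^\infty\frac{t^{m/2-1}}{1+e^{t-v/j}}\,dt .$$

The right side is real analytic on all of $\mathbb R$. As $v\to-\infty$, it is asymptotic to a nonzero multiple of $e^{v/(N+1)}$. So it cannot vanish on $[0,\infty)$.

The Fourier transform is thus bounded away from zero for $\tau$ in some interval $[\tau_1,\tau_2]$. Since the sequence was arbitrary and $n^2T^m\asymp(\ell\delta)^{-2m}$, the lemma follows. ∎

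## E Bounds on the Variance

We first show that the randomness of the keys costs little more than the label noise.

**Lemma E.1.** *Let $u_i$ be $p_i^T$ or $u_i^T$, with $T\lesssim\delta^2$. Let $\|Y\|=1$ and $w_i=\langle u_i,Y\rangle$. Then*

$$\operatorname{Var}\sum_iw_iy_i\lesssim(\log n)^{2m}\,\mathbb E\sum_iw_i^2+n^{-\infty}.$$

*Proof.* The noise contributes $\sigma^2\mathbb E\sum_iw_i^2$. Let $Z=\sum_iw_if(x_i)$, and let primes denote the result of resampling $x_1$. The Efron–Stein inequality gives $\operatorname{Var}Z\le\frac n2\mathbb E(Z-Z')^2$. We may restrict to the event that both contexts are regular.

For $i\ne1$, resampling changes a softmax weight $p_i$ by at most $\min\{p_1+p_1',\,p_i+p_i'\}$. Let $I$ be the set of indices whose keys lie within $4\rho$ of $x_1$ or $x_1'$. By (3), $w_i-w_i'$ is negligible for $i\notin I$. Since $|I|\lesssim\log^mn$,

$$(Z-Z')^2\lesssim\log^mn\sum_{i\in I}(w_i^2+w_i'^2)+n^{-\infty}.$$

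On the regular event, the mean of $\sum_{i\in I}w_i^2$ is $\lesssim n^{-1}(\log n)^m\,\mathbb E\sum_iw_i^2$. For keys near $x_1'$, this follows from independence. For keys near $x_1$, it follows by averaging over which index is called $1$. The primed sum is symmetric. ∎

The next lemma is the cancellation described in Section 3.

**Lemma E.2.** *Suppose $N\iota\ge m+1$, $1\le L\le n$ and $T\lesssim L^{-2}$. Then*

$$\mathbb E\sum_i\|\Pi_{\le L}u_i^T\|^2\lesssim n^{(m+2)\iota}(L\delta)^{-(m+1)}.$$

*Proof.* Put $R=n^\iota/L$. Since $\sum_i|u_i^T|\le2^N$, we may assume $R\le\delta$.

Fix $z_0\in\mathbb S$. For $v\perp z_0$, write $\langle v\rangle=\sqrt{1+|v|^2}$ and $z(v)=(z_0+v)/\langle v\rangle$. Let $v$ be random, so that $Lv$ has a fixed smooth radial density supported in the unit ball. The averaging operator $u\mapsto\mathbb E_vu(z(v))$ commutes with $O(d)$. By (2), its multipliers are at least $1/2$ up to degree $L$. By rotation invariance, it suffices to bound $\mathbb E S^2$, where

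$$S=\sum_i\big|\mathbb E_vu_i^T(z(v))\big|\le2^N.$$

Write $x_i=s_iz_0+\xi_i$ with $\xi_i\perp z_0$, and let $r_i=|x_i-z_0|$. We may assume $\min_ir_i\le\rho$. Call the keys in $I=\{i:r_i\le\min_jr_j+R\}$ *active*. At each $z(v)$, an inactive key has weight at most $e^{-cR^2/T}$. So restricting the softmax to $I$ changes $S$ negligibly.

Call $I$ *degenerate* if $|\sum_{i\in I}\alpha_i\xi_i|\le R$ for some unit vector $\alpha$ with $\sum_i\alpha_i=0$. Define three bad events:

1. $|I|\ge m+2$.
2. $3\le|I|\le m+1$ and $I$ is degenerate.
3. $I=\{i,j\}$ is degenerate and $|s_i-s_j|\le R^2$.

*Outside the bad events, $S$ is small.* Suppose first that $I$ is a degenerate pair. Then its two scores differ by at least $R^2/3$ at every $z(v)$. Up to negligible errors, the same key receives all the weight at each of the $N+1$ temperatures. So $S$ is negligible.

Suppose next that $I$ is not degenerate. Given Gumbel variables $(G_i)_{i\in I}$, there is $g\perp z_0$ with $|g|\le|G|/R$ such that $g\cdot\xi_i-G_i$ is the same for all $i\in I$. At temperature $t$, the Gumbel winner maximizes

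$$s_i+(v+t\langle v\rangle g)\cdot\xi_i .$$

Thus, given $G$, the winner is a fixed function of $v+t\langle v\rangle g$. For small $tLg$, the density of $L(v+t\langle v\rangle g)$ has bounded support and depends smoothly on $tLg$, with bounded derivatives.

Outside an event of negligible probability, $|G|\le\log^2n$, so $TL|g|\lesssim n^{-\iota}\log^2n$. Taking the $N$-th difference of the density gives $S\lesssim(n^{-\iota}\log^2n)^N$. Hence $S^2\lesssim n^{-(m+1)}$, which is small enough.

*The bad events are rare.* We show that each has probability $n^{o(1)}(R/\delta)^{m+1}$. The radii $r_i$ have density $\lesssim r^{m-1}$. The directions $\omega_i=\xi_i/|\xi_i|$ are independent of them and uniform on the unit sphere of $\mathbb R^m$.

The expected number of $J$-tuples with smallest radius in $[r,r+dr]\subset[0,\rho]$, and all radii within $R$ of it, is

$$\lesssim n^J(R\rho^{m-1})^{J-1}r^{m-1}\,dr.\tag{8}$$

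Taking $J=m+2$ handles event 1.

In event 2, with $J=|I|$, some $\omega_i$ lies within $\eta=CR/r$ of the affine hull of the others. This hull has codimension $c=m-J+2$. We claim that this has probability $\lesssim\eta^c$. The projection of $\omega_i$ onto the $c$-dimensional normal space has density proportional to $(1-|w|^2)^{(J-4)/2}$. For $J\ge4$ the density is bounded, and the claim follows.

For $J=3$, a ball of radius $\eta$ about $w_0$ has mass $\lesssim\eta^c(1-|w_0|^2)^{-1/2}$. When $w_0$ is the projection of the line through $\omega_j$ and $\omega_l$, the last factor equals $2/|\omega_j-\omega_l|$. This has finite mean because $m\ge3$, which proves the claim.

Integrating $(R/r)^{m-J+2}$ against (8) gives $O((n\rho^m)^J(R/\rho)^{m+1})$, as required.

In event 3, put $\xi_\pm=\xi_i\pm\xi_j$. Then $|\xi_-|\lesssim R$, $|\xi_+|\lesssim\rho$, and $|\xi_+\cdot\xi_-|=|s_i^2-s_j^2|\le2R^2$. The expected number of such pairs is

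$$\lesssim n^2\int_{|\xi_-|\lesssim R}\rho^{m-1}\frac{R^2}{|\xi_-|}\,d\xi_-\lesssim(n\rho^m)^2(R/\rho)^{m+1}.\qquad∎$$

## F Constructing the Layers

Let $\mathcal H_\ell^B\subset\mathcal H_\ell$ consist of the harmonics that depend only on $B^\top x$, with projection $\Pi_\ell^B$. These are the harmonics invariant under the orthogonal maps that fix the columns of $B$. The spaces of degree at most $L$ together form the polynomials of degree at most $L$ in $B^\top x$. Hence $\dim\mathcal H_\ell^B=\binom{\ell+k-1}{k-1}$. For $f\in\mathcal F_B$ we have $\Pi_\ell f=\Pi_\ell^Bf$, and

$$\|f-\Pi_{\le L}f\|^2\le L^{-2}\|\nabla f\|^2\le L^{-2}.\tag{9}$$

**Lemma F.1.** *For $\ell\le L$, let $\hat g_\ell$ be a deterministic linear combination of the functions $\hat f_T$, whose coefficients have total absolute value at most $\beta$. There is $\mathsf v\lesssim\beta L^{2m}$ such that, for every $H$, some $H$-head layer with $\sum_h|a_h|\le\mathsf v$ differs from $\sum_{\ell\le L}\Pi_\ell^B\hat g_\ell$ by $O(n\mathsf v^2/H)$ in mean square on every task. The same holds for heads with sinks.*

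*Proof.* Let $\varphi_\ell(O)=d_\ell\sum_Y\langle Y\circ O,Y\rangle$, summed over an orthonormal basis of $\mathcal H_\ell^B$. Then $|\varphi_\ell|\le d_\ell^2$. Schur orthogonality gives

$$\Pi_\ell^B\hat g(x)=\int_{O(d)}\varphi_\ell(O)\,\hat g(Ox)\,dO .$$

The map $x\mapsto\hat f_T(Ox)$ is the head with matrix $O/T$. So the target is an integral of heads against a signed measure of total variation $\mathsf v\lesssim\beta L^{2m}$.

Following Maurey's sampling argument, draw $H$ heads independently from the normalized variation measure, and give them value weights $\pm\mathsf v/H$. Since $\sum_ip_i^2\le1$, the errors $\Delta W_i$ in the weights satisfy $\mathbb E\sum_i(\Delta W_i)^2\le\mathsf v^2/H$. Fix a draw that achieves this bound on average over keys and query. By Cauchy–Schwarz, the mean squared difference is at most $(n+\sigma^2)\mathsf v^2/H$ for every task. ∎

**Proof of Theorem 3.1(b).** Fix $\iota$, then $N>\max\{2m,(m+1)/\iota\}$, and then $\tau_1,\tau_2,\omega_0$ from Lemma D.2. Let $L=n^{\gamma/2}$. We choose $\hat g_\ell$ so that $\Pi_\ell^B\hat g_\ell$ is unbiased for $\Pi_\ell f$.

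*Low degrees.* For $\ell\le\min\{L,\omega_0/\delta\}$, take $\hat g_\ell=\hat f_T/\lambda_\ell(T)$, with $T$ from Lemma D.1. On a regular context, (3) gives $\int p_i^T\lesssim\rho^m$. So for $\|Y\|=1$,

$$\sum_i\langle p_i^T,Y\rangle^2\le\sum_i\Big(\int p_i^T\Big)\Big(\int p_i^TY^2\Big)\lesssim\rho^m.$$

By Lemma E.1, these degrees have total variance at most $n^{o(1)}L^k/n$.

*High degrees.* Split the remaining degrees up to $L$ into $O(\log n)$ blocks $[\ell_0,\ell_1]$ with $\ell_1^2/\ell_0^2\le\tau_2/\tau_1$. On a block, put $T=\tau_1/\ell_0^2$ and $\hat g_\ell=\sum_iu_i^Ty_i/\mu_\ell(T)$.

For a unit vector $Y\in\mathcal H_\ell$, Schur's lemma gives $\mathbb E\langle u_i^T,Y\rangle^2=\mathbb E\|\Pi_\ell u_i^T\|^2/d_\ell$. Also $\dim\mathcal H_\ell^B/d_\ell\asymp\ell^{k-m}$. By Lemmas D.2, E.1 and E.2, the variance of the block is

$$\lesssim n^{(m+3)\iota}\,(\ell_1\delta)^{4m}\,\ell_1^{k-m}\,(\ell_1\delta)^{-(m+1)}=n^{(m+3)\iota}\,\frac{\ell_1^k}n\,(\ell_1\delta)^{2m-1}.$$

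By (9) and (1), the estimator $\sum_{\ell\le L}\Pi_\ell^B\hat g_\ell$ has loss $\lesssim n^{-\gamma+(m+4)\iota}$.

Lemma F.1 applies with $\beta\lesssim L^{2m}$. Since $L\le n^{1/3}$, we have $\mathsf v\le n^{2m}$. Taking $H=n^{4m+2}$ adds an error $O(1/n)$. As $\iota$ is arbitrary, the theorem follows. ∎

**Proof of the upper bound in Theorem 4.1.** Let $L=\min\{(nH)^{1/(m+2)},n^{1/(k+2)}\}\le1/\delta$ and $T=L^{-2}\log^2n$. Take $a_h=1/H$ and $M_h=O_h/T$. Here the $O_h$ are independent and uniform among the orthogonal maps that fix the columns of $B$.

On a regular context, $p_i^T(z)\lesssim e^{-|x_i-z|^2/2T}/(nT^{m/2})$. Put $t=\sqrt T\log n$. Since $f(O_hx)=f(x)$, the noiseless output of each head is within $O(t)$ of $f(x)$.

The noise variance is $\sigma^2H^{-2}\sum_{h,h'}\sum_ip_i^T(O_hx)p_i^T(O_{h'}x)$. Each inner sum is $\lesssim1/(nT^{m/2})$, and is negligible unless $|O_hx-O_{h'}x|\le2t$. For $h\ne h'$, this event has probability

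$$\lesssim\mathbb E\big(t/|x-BB^\top x|\big)^{m-k}\lesssim t^{m-k}.$$

The noise variance does not depend on $f$. So one draw of the $O_h$ gives loss at most $n^{o(1)}(L^{-2}+L^m/(nH)+L^k/n)$ on every task, which is the claimed bound. ∎

**Proof of Theorem 4.2.** Let $L=n^{1/(k+2)}$, $\kappa=CL^2$ and $Z_\kappa=\int e^{\kappa z\cdot y}dy$. By (2), for a large constant $C$, the kernel $e^{\kappa z\cdot y}/Z_\kappa$ has multipliers in $[1/2,1]$ up to degree $L$.

Give the head with $\theta=\kappa z$ the sink score $s=\kappa+C'\log n$. Multiply its output by $e^s/(nZ_\kappa)$, which is polynomial in $n$. Its weight on $y_i$ becomes

$$\frac{e^{\kappa z\cdot x_i}}{nZ_\kappa}\big(1+O(n^{1-C'})\big).$$

Divide by the multiplier at each degree and apply Lemma F.1, with $C'$ large and polynomially many heads. Up to mean squared error $O(1/n)$, the layer computes

$$\sum_Y\Big(\frac1n\sum_iy_iY(x_i)\Big)Y(x),$$

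where $Y$ runs over an orthonormal basis of $\bigoplus_{\ell\le L}\mathcal H_\ell^B$. Each of the $O(L^k)$ coefficients is unbiased, with variance at most $(1+\sigma^2)/n$. By (9), the loss is $\lesssim L^{-2}+L^k/n\asymp n^{-2/(k+2)}$. ∎
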